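# A short proof of the normal-reference AMISE formula for asymmetric product kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Salehi, Bekker and Arashi gave a formula for the asymptotic mean integrated squared error (AMISE) of a product kernel density estimator with possibly asymmetric kernels, a common bandwidth and a normal target density with independent coordinates. We obtain it from a single integral, the inner product of two translates of the target. This inner product is a product of three exponentials, and the constants of the formula are read from its power series. No derivative or moment of the normal density has to be calculated. The kernels may be any fixed square-integrable densities with finite second moments. The argument also shows that, as an exact identity for the AMISE, the formula needs an extra factor 2 in one term, which matters when at least two kernels have non-zero mean. As an asymptotic approximation to the mean integrated squared error, it is proved with both the printed and the corrected constant.

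**Keywords:** Asymmetric kernels, Generating function, Kernel density estimation, Mean integrated squared error, Normal reference bandwidth.

## 1 Introduction

The bandwidth of a kernel density estimator (KDE) is often chosen by minimizing an approximation to its mean integrated squared error (MISE), evaluated at a normal density. For centred kernels this approximation, the AMISE, is classical (Silverman, 1986; Wand, 1992; Wand and Jones, 1995). Motivated by density-based clustering, Salehi et al (2023) considered products of skew-normal and skew-t kernels. Such kernels need not have mean zero, so the bias acquires a first-order term and mixed second derivatives. Their Theorem 1 gives the resulting AMISE in every dimension. Its proof expands the squared bias in coordinates, discards five families of vanishing integrals, and evaluates four others by means of normal moments.

Other ways of organizing such calculations have been developed for centred kernels. Chacón et al (2011) and Chacón and Duong (2015) vectorize the derivatives of the normal density and work with Hermite polynomials and moments of Gaussian quadratic forms. Marron and Wand (1992) use Gaussian convolution identities, many of which are collected by Aldershof et al (1995), to compute the MISE exactly. Closest to our approach is Hjort (1999), who treats symmetric univariate kernels. He writes the exact MISE in terms of $\int f(x)f(x+y)\,dx$ and expands it in the bandwidth. This brings in the fourth derivative of that function and the fourth moment of the kernel, which drops out of the leading terms.

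We use the same integral, but shift the two copies of $f$ by separate amounts $s$ and $t$. For a normal $f$ the result factors into three exponentials, and the AMISE is given by the coefficients of $st$ and $s^2t^2$. Thus one completion of the square replaces the table of integrals, the Hermite polynomials and the quadratic-form moments, and only two moments of the kernel occur.

The ingredients are not new. Comparing coefficients in the inner product of two generating functions is the textbook proof that Hermite polynomials are orthogonal. The variance identity and the $L^2$ Taylor argument used for the remainder are also standard; see Tsybakov (2009), Hjort (1999) and Kabgani and Lotfian (2026). We prove both below. Our contribution is the short derivation and the correction of one constant.

Section 2 fixes the assumptions and the definition of the AMISE. Section 3 states the results and explains the correction, and Section 4 concludes. The proofs are in the Appendix. Equation numbers attributed to Salehi et al (2023), and the words "as printed", refer to their manuscript dated 14 March 2024.

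## 2 The estimator and its AMISE

Let $\mathbf X_1,\ldots,\mathbf X_n$ be independent observations from

$$f(\mathbf x)=\prod_{j=1}^d\frac1{\sigma_j}\phi\left(\frac{x_j}{\sigma_j}\right),\qquad \sigma_j>0, \tag{1}$$

where $\phi$ is the standard normal density. This is the target assumed in Theorem 1 of Salehi et al (2023). Let $\kappa_1,\ldots,\kappa_d$ be fixed probability densities on the real line, write $\mu_k(\kappa_j)=\int z^k\kappa_j(z)\,dz$, and assume

$$\mu_2(\kappa_j)<\infty,\qquad \int\kappa_j^2(z)\,dz<\infty,\qquad j=1,\ldots,d. \tag{2}$$

These are the conditions under which the formula to be proved is finite. They cover the skew-normal kernel and the skew-t kernel with more than two degrees of freedom. The means $\mu_1(\kappa_j)$ may or may not vanish.

Put $K(\mathbf u)=\prod_j\kappa_j(u_j)$ and $R(K)=\prod_j\int\kappa_j^2$. The KDE with common bandwidth $h>0$ is

$$\hat f(\mathbf x)=\frac1{nh^d}\sum_{i=1}^nK\left(\frac{\mathbf x-\mathbf X_i}{h}\right).$$

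We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb R^d)$, and $|\cdot|$ for the Euclidean norm. Then $\mathrm{MISE}_h\hat f=\int\mathrm{Var}\hat f+\|\mathrm{Bias}\hat f\|^2$.

If $\mathbf T$ is a random vector with density $K$, a change of variables gives $\mathrm E\hat f(\mathbf x)=\mathrm Ef(\mathbf x-h\mathbf T)$. Define

$$g_k(\mathbf x;\mathbf u)=\frac1{k!}(-\mathbf u^\top\nabla)^kf(\mathbf x),\qquad b_k(\mathbf x)=\mathrm Eg_k(\mathbf x;\mathbf T).$$

Thus $g_k(\mathbf x;\mathbf u)$ is the coefficient of $s^k$ in the Taylor series of $f(\mathbf x-s\mathbf u)$, and $hb_1+h^2b_2$ is the second-order approximation to the bias. Written in coordinates, it is Eq. (28) of Salehi et al (2023) with $h_j=h$ and without the remainder. As in their Eqs (14) and (38), the AMISE is the leading integrated variance plus the integrated square of this approximation:

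$$\mathrm{AMISE}_h\hat f:=\frac{R(K)}{nh^d}+\|hb_1+h^2b_2\|^2. \tag{3}$$

## 3 Evaluating the AMISE

### 3.1 One-dimensional case

The idea is already visible for $d=1$. Completing the square gives

$$\int f(x-s)f(x-t)\,dx=\frac1{2\sqrt\pi\,\sigma}\;e^{-s^2/(4\sigma^2)}\;e^{st/(2\sigma^2)}\;e^{-t^2/(4\sigma^2)}. \tag{4}$$

Comparing the coefficients of $st$, $st^2$ and $s^2t^2$ yields

$$\int (f')^2=\frac1{4\sqrt\pi\,\sigma^3},\qquad \int f'f''=0,\qquad \int (f'')^2=\frac3{8\sqrt\pi\,\sigma^5}.$$

These are all the integrals needed in (3). In $d$ dimensions the same comparison works with the shifts taken along two independent draws from the kernel.

### 3.2 Multi-dimensional case

The following lemma bounds what is discarded in (3).

**Lemma 1** *Assume (1) and (2). As $h\to0$,*

$$\|\mathrm{Bias}\hat f-hb_1-h^2b_2\|=o(h^2). \tag{5}$$

*Moreover, for all $n$ and $h$,*

$$0\le\frac{R(K)}{nh^d}-\int\mathrm{Var}\hat f(\mathbf x)\,d\mathbf x\le\frac{\|f\|^2}{n}. \tag{6}$$

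**Proof.** See the Appendix.

Put $m_j=\mu_1(\kappa_j)/\sigma_j$ and $q_j=\mu_2(\kappa_j)/\sigma_j^2$. The constants printed in Eq. (31) of Salehi et al (2023) are

$$A=\frac{(2\sqrt\pi)^{-d}}{16\prod_j\sigma_j},\qquad B=8\sum_jm_j^2,\qquad C=3\sum_jq_j^2+2\sum_{j<\ell}\left(q_jq_\ell+m_j^2m_\ell^2\right).$$

The corrected constant is

$$C^*=3\sum_jq_j^2+2\sum_{j<\ell}\left(q_jq_\ell+2m_j^2m_\ell^2\right).$$

We have $C^*=C$ exactly when at most one kernel has non-zero mean.

**Theorem 1** *Assume (1) and (2), and let $d\ge1$.*

*(i) For all $n\ge1$ and $h>0$,*

$$\mathrm{AMISE}_h\hat f=\frac1{nh^d}\prod_{j=1}^d\int\kappa_j^2(z)\,dz+A\left(Bh^2+C^*h^4\right). \tag{7}$$

*(ii) Let $D$ be either $C$ or $C^*$. As $h\to0$, uniformly in $n$,*

$$\mathrm{MISE}_h\hat f=\frac{R(K)}{nh^d}+A\left(Bh^2+Dh^4\right)+O(n^{-1})+o\left(\sqrt B\,h^3+h^4\right). \tag{8}$$

*In particular, the ratio of $\mathrm{MISE}_h\hat f$ to $R(K)/(nh^d)+A(Bh^2+Dh^4)$ tends to one.*

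**Proof.** See the Appendix. Part (i) does not use Lemma 1.

**Remark 1** Read as an exact identity for (3), the printed theorem is false when two or more kernels have non-zero mean, and (7) is its correct form. The discrepancy arises in one step. The mixed term $h^2\mu_1(\kappa_j)\mu_1(\kappa_\ell)\,\partial_j\partial_\ell f$, $j<\ell$, has coefficient 1 in Eq. (28) of Salehi et al (2023), but its square is given coefficient $1/2$ in their Eq. (38).

For example, take $d=2$, $\sigma_1=\sigma_2=1$ and $\kappa_j(z)=2\phi(z)\Phi(z)$, where $\Phi$ is the standard normal distribution function. Then $m_j^2=1/\pi$ and $q_j=1$, so $C=8+2/\pi^2$ while $C^*=8+4/\pi^2$. Read as an asymptotic approximation, the printed theorem is true, and it is part (ii) with $D=C$.

**Remark 2** When $B>0$, the term $o(\sqrt B\,h^3+h^4)$ in (8) cannot in general be replaced by $o(h^4)$, with either constant. Indeed, if $d=1$, $\sigma_1=1$ and the kernel has a finite third absolute moment, the Appendix shows that

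$$\|\mathrm{Bias}\hat f\|^2=A\left\{Bh^2+\left(C-4\mu_1(\kappa_1)\mu_3(\kappa_1)\right)h^4\right\}+o(h^4). \tag{9}$$

Here $C=C^*$. For a skew-normal kernel with non-zero slant, both odd moments have the sign of the slant, so the extra term does not vanish.

**Remark 3** Differentiating (7) shows that its minimizer is the unique positive root of

$$2ABh^{d+2}+4AC^*h^{d+4}=\frac{d\,R(K)}n.$$

This is Eq. (34) of Salehi et al (2023) with $C^*$ in place of $C$. If $B=0$, the two equations coincide. If $B>0$, both roots are asymptotic to $\{dR(K)/(2ABn)\}^{1/(d+2)}$ as $n\to\infty$.

## 4 Conclusion and discussion

For a normal target with independent coordinates, a common bandwidth and fixed kernels satisfying (2), the AMISE follows from one Gaussian integral and the exponential series. The same series explains the form of the result. The $h^3$ term is absent because the series has only terms of even total degree. The factors 3 and 2 in $C^*$ come from expanding $|\mathbf U|^2|\mathbf V|^2+2(\mathbf U^\top\mathbf V)^2$ in (13) below. The corrected constant leaves the first-order behaviour of the optimal bandwidth unchanged. Like the original theorem, ours does not account for the randomness of kernel parameters estimated from the data.

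## Appendix

**Proof of Lemma 1.** Taylor's formula for $s\mapsto f(\mathbf x-s\mathbf u)$ gives

$$f(\mathbf x-h\mathbf u)-f(\mathbf x)-hg_1(\mathbf x;\mathbf u)-h^2g_2(\mathbf x;\mathbf u)=2h^2\int_0^1(1-\theta)\left\{g_2(\mathbf x-\theta h\mathbf u;\mathbf u)-g_2(\mathbf x;\mathbf u)\right\}d\theta.$$

Put $\mathbf u=\mathbf T$ and take expectations. By Minkowski's integral inequality,

$$h^{-2}\|\mathrm{Bias}\hat f-hb_1-h^2b_2\|\le2\,\mathrm E\int_0^1\|g_2(\cdot-\theta h\mathbf T;\mathbf T)-g_2(\cdot\,;\mathbf T)\|\,d\theta.$$

The integrand tends to zero because translation is continuous in $L^2$. It is at most $2\|g_2(\cdot\,;\mathbf T)\|\le c|\mathbf T|^2$, where $c$ depends only on $f$. Dominated convergence gives (5).

Next, $\hat f(\mathbf x)$ is the mean of $n$ independent copies of $h^{-d}K((\mathbf x-\mathbf X_1)/h)$. The square of this variable integrates over $\mathbf x$ to $R(K)/h^d$, whatever the value of $\mathbf X_1$. Hence

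$$\int\mathrm{Var}\hat f=\frac{R(K)}{nh^d}-\frac1n\|\mathrm Ef(\cdot-h\mathbf T)\|^2.$$

The last norm is at most $\|f\|$, again by Minkowski's inequality, which gives (6). ∎

**Proof of Theorem 1.** (i) Let $\tilde{\mathbf T}$ be an independent copy of $\mathbf T$, and put $U_j=T_j/\sigma_j$ and $V_j=\tilde T_j/\sigma_j$. Applying (4) in each coordinate gives

$$\int f(\mathbf x-s\mathbf T)f(\mathbf x-t\tilde{\mathbf T})\,d\mathbf x=16A\;e^{-s^2|\mathbf U|^2/4}\;e^{st\,\mathbf U^\top\mathbf V/2}\;e^{-t^2|\mathbf V|^2/4}. \tag{10}$$

Fix $\mathbf T$ and $\tilde{\mathbf T}$. Since $f$ and its derivatives decrease rapidly, we may differentiate under the integral sign. The coefficient of $s^kt^\ell$ on the left is therefore $\langle g_k(\cdot\,;\mathbf T),g_\ell(\cdot\,;\tilde{\mathbf T})\rangle$.

This coefficient is a polynomial of degree $k$ in $\mathbf T$ and degree $\ell$ in $\tilde{\mathbf T}$. For $k,\ell\le2$ it is thus integrable, and by independence its expectation is $\langle b_k,b_\ell\rangle$.

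The right side of (10) equals

$$16A\left(1-\tfrac14s^2|\mathbf U|^2+\cdots\right)\left(1+\tfrac12st\,\mathbf U^\top\mathbf V+\tfrac18s^2t^2(\mathbf U^\top\mathbf V)^2+\cdots\right)\left(1-\tfrac14t^2|\mathbf V|^2+\cdots\right).$$

Reading off the coefficients of $st$, $st^2$ and $s^2t^2$, and taking expectations, we obtain

$$\|b_1\|^2=8A\,\mathrm E(\mathbf U^\top\mathbf V)=8A\sum_jm_j^2=AB, \tag{11}$$

$$\langle b_1,b_2\rangle=0, \tag{12}$$

$$\|b_2\|^2=A\,\mathrm E\left\{|\mathbf U|^2|\mathbf V|^2+2(\mathbf U^\top\mathbf V)^2\right\}=A\Big\{\Big(\sum_jq_j\Big)^2+2\sum_{j,\ell}(\mathrm EU_jU_\ell)^2\Big\}=AC^*. \tag{13}$$

The last equality holds because $\mathrm EU_j^2=q_j$ and $\mathrm EU_jU_\ell=m_jm_\ell$ for $j\ne\ell$. Substituting (11)–(13) in (3) proves (7).

(ii) Write $\mathrm{Bias}\hat f=b+r$ with $b=hb_1+h^2b_2$. By (i), $\|b\|=O(\sqrt B\,h+h^2)$, and by (5), $\|r\|=o(h^2)$. Neither $b$ nor $r$ depends on $n$. Hence

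$$\left|\,\|\mathrm{Bias}\hat f\|^2-\|b\|^2\right|\le2\|b\|\,\|r\|+\|r\|^2=o\left(\sqrt B\,h^3+h^4\right).$$

Together with (6), this proves (8) for $D=C^*$. The case $D=C$ follows, since $(C^*-C)h^4$ is zero if $B=0$ and is $o(\sqrt B\,h^3)$ if $B>0$.

Finally, $n^{-1}$ is $O(h^d)$ times $R(K)/(nh^d)$. Also $\sqrt B\,h^3+h^4=O(Bh^2+Dh^4)$, because $D>0$ and $2\sqrt B\,h^3\le Bh^2+h^4$. So the ratio tends to one. ∎

**Proof of (9).** This is not needed for Theorem 1. Take one more Taylor term in the proof of Lemma 1. The remainder becomes

$$3h^3\int_0^1(1-\theta)^2\{g_3(x-\theta hu;u)-g_3(x;u)\}\,d\theta,$$

and the dominating variable becomes $c|T|^3$. Thus $\|\mathrm{Bias}\hat f-hb_1-h^2b_2-h^3b_3\|=o(h^3)$. By (11)–(13),

$$\|\mathrm{Bias}\hat f\|^2=ABh^2+\left(AC^*+2\langle b_1,b_3\rangle\right)h^4+o(h^4).$$

The coefficient of $st^3$ in (10) is $-2AUV^3$, so $\langle b_1,b_3\rangle=-2A\mu_1(\kappa_1)\mu_3(\kappa_1)$. Since $C^*=C$ when $d=1$, this gives (9). ∎
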